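# Sharp Error Analysis of the Deep Ritz Method for Semilinear Elliptic Equations with $L^p$ Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case $H^1$ error of the Deep Ritz method with $\mathrm{ReLU}^2$ networks for $-\Delta u+f(u)=g$, where $f$ is monotone and $g\in L^p$ with $p>2d/(d+2)$. For $p<d$, fixed depth, width $\mathcal W$, gradient bound $\mathcal B$ and $n$ samples, the error has order $\mathcal W^{-2/d}+\mathcal B^{1-q/2}+\mathcal B\mathcal W/\sqrt n$ whenever this quantity is small. Here $q=dp/(d-p)$. The best rate is the same for Robin and Dirichlet conditions. For $p=2$ it is $n^{-1/(2d)}$, whereas the previous rates were $n^{-1/(8d-2)}$ and $n^{-1/(16d-4)}$. We also show that reusing the source values on additional quadrature nodes attains the minimax rate in the number of source values.

**AMS subject classifications:** 35J61, 65N15, 68T07, 62G05

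**Key words:** Deep Ritz method, semilinear elliptic equations, unbounded source, sharp convergence rate.

## 1. Introduction

Semilinear elliptic equations describe equilibria in reaction–diffusion systems, electrostatics and quantum models. The Deep Ritz method (DRM) of E and Yu [9] solves them without a mesh, by minimizing a Monte Carlo approximation of the energy over neural networks. Sources in such models are often singular, so that $\nabla u$ is unbounded. The networks must then be allowed to become steep, and steep networks can hide energy between the sample points. This article quantifies the resulting loss of accuracy.

Rates for linear equations were proved in [7, 8], and the boundary penalty was studied in [14]. Using localization, Lu, Chen, Lu, Ying and Blanchet [12] and Xu, Li and Huang [21] obtained the $H^1$ rate $n^{-(s-1)/(d+2s-2)}$, up to logarithms, for linear problems whose solutions have smoothness $s$. Their arguments use bounded sources and bounded gradients. For semilinear equations with unbounded sources, the best result known to us is that of Chen, Jiao, Lu, Song, Wang and Yang [5]. For Lipschitz $f$ and $g\in L^p$ with $p\ge2$, they obtain the exponent $(p-1)/(2(3dp-2d-p+1))$ under Robin conditions, and half of it under Dirichlet conditions.

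We keep the loss and the network class of [5] and show that the exact exponent is

$$
\gamma=\frac{(d+2)p-2d}{d\,((d+4)p-2d)}\quad\text{if }\ \frac{2d}{d+2}<p<d,\qquad\quad \gamma=\frac1{d+2}\quad\text{if }\ p>d .
$$

| Exponent of the $H^1$ error | $2d/(d+2)<p<2$ | $p=2$ | $p>d$ |
|---|---|---|---|
| [5], Robin | not covered | $1/(8d-2)$ | below $1/(6d-2)$ |
| [5], Dirichlet | not covered | $1/(16d-4)$ | below $1/(12d-4)$ |
| This article, both (sharp) | $\gamma$ | $1/(2d)$ | $1/(d+2)$ |

The upper and lower bounds match for all choices of $\mathcal W$, $\mathcal B$ and $n$ in the convergent regime. In particular, the exponent $1/(d+2)$ that [12, 21] give for $s=2$ is false for this method when $p<d$. We do not need $f$ to be Lipschitz. The loss is unchanged up to critical Sobolev growth of $f$, and a scalar regularization of the potential covers every continuous monotone $f$. Finally, with additional quadrature nodes we reach the minimax rate in the number of source values. The use of additional nodes goes back to [12], where minimax optimality of the modified DRM was proved for Fourier trial spaces but not for networks.

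The upper bound rests on a network that is accurate to order $\delta$ in $H^1$ and $\delta^2$ in $L^{p'}$, has a gradient bound of the smallest possible order, and nearly satisfies the Dirichlet condition. Convexity then removes the nonlinearity from the empirical process. Several tools are borrowed. The construction uses nonlinear spline approximation [6], sawtooth compositions [18] and a table lookup, in the spirit of [17, 22]. The penalty is handled by a small-ball argument of the kind developed in [13]. For the lower bound we build a competitor with too small an empirical loss, as Fan, Gu and Zhou [10] did for heavy-tailed regression. Our competitor is flat at the quadrature nodes, a form of overfitting observed in [15].

Section 2 fixes the setting, and Section 3 defines the method and decomposes its error. Section 4 states the main results and proves the upper bound. Section 5 gives the examples that prove sharpness, and Section 6 discusses the scope of the results. Three technical proofs are deferred to Appendix A.

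## 2. Preliminaries and notations

For $\varepsilon\in(0,\infty]$ we study

$$
-\Delta u+f(u)=g\ \text{ in }\Omega,\qquad u+\varepsilon^{-1}\partial_\nu u=h\ \text{ on }\partial\Omega. \tag{2.1}
$$

Finite $\varepsilon$ gives the Robin problem, and $\varepsilon=\infty$ gives the Dirichlet problem.

**Assumption 2.1.**

- $d\ge3$, and $\Omega$ is a smooth domain, scaled so that $\bar\Omega\subset G=(0,1)^d$.
- $f$ is continuous and nondecreasing, and $F(t)=\int_0^tf$.
- $\|g\|_{L^p}\le R$, where $2d/(d+2)<p<\infty$ and $p\ne d$.
- $h\in C^\infty(\partial\Omega)$.

The cases $p=d$ and $p=\infty$ are covered by lowering $p$. We write

$$
\frac1q=\max\Big\{\frac1p-\frac1d,\,0\Big\},\qquad \theta=\frac12-\frac1q\in\Big(0,\frac12\Big],\qquad \gamma=\frac1{d+1/\theta},
$$

and $p'=p/(p-1)<2^*=2d/(d-2)$. Constants $c,C>0$ may depend on $d,p,\Omega,f,h,R$ and $\varepsilon$. They do not otherwise depend on $g$, nor on the parameters of the method.

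**Proposition 2.1.** *Problem (2.1) has a unique solution $u\in W^{2,p}(\Omega)$, and $\|u\|_{W^{2,p}}+\|f(u)\|_{L^p}\le C$. If $\tilde u$ is the solution for another source $\tilde g\in L^p$, then $\|u-\tilde u\|_{H^1}\le C\|g-\tilde g\|_{(H^1)^*}$.*

*Proof.* This is the classical argument of [4]. Let $f_k$ be $f$ clipped to $[-k,k]$. Convex minimization and linear $L^p$ theory give a solution $u_k$ for $f_k$, with $\|u_k\|_{W^{2,p}}\le C(1+\|\Delta u_k\|_{L^p})$.

Let $t^\circ$ be $t$ clipped to $[-\|h\|_\infty,\|h\|_\infty]$, and put $\tilde f(t)=f_k(t)-f_k(t^\circ)$. If $\phi$ is bounded, Lipschitz, nondecreasing and zero on that interval, Green's formula and the boundary condition give $-\int\phi(u_k)\Delta u_k\ge0$. By approximation this also holds for $\phi=|\tilde f|^{p-1}\operatorname{sign}\tilde f$. Hölder's inequality then yields
$$
\|\tilde f(u_k)\|_{L^p}\le\|g-f_k(u_k^\circ)\|_{L^p}\le C.
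$$
Hence a subsequence converges weakly in $W^{2,p}$ and almost everywhere to a solution. Testing the difference of two equations with $u-\tilde u$ and using monotonicity gives stability and uniqueness. □

**Definition 2.1.** *The class $\mathcal N=\mathcal N^2(\mathcal D,\mathcal W,\mathcal B)$ consists of the feedforward networks $v$ with activation $\mathrm{ReLU}^2(t)=\max\{t,0\}^2$, depth at most $\mathcal D$ and width at most $\mathcal W$, such that $|v|\le\mathcal B$ and $|\nabla v|\le\mathcal B$ on $\bar\Omega$. The weights are unrestricted.*

One hidden layer of bounded width computes squares, products and the identity exactly. One hidden layer of width $O(k)$ computes any univariate $C^1$ piecewise quadratic function with $k$ pieces.

If $|\nabla e|\le2\mathcal B$ on $\Omega$, averaging over $\Omega\cap B(x,r)$ and using $H^1\subset L^{2^*}$ gives

$$
\|e\|_{L^\infty}\le C\big(\mathcal Br+r^{1-d/2}\|e\|_{H^1}\big),\qquad 0<r\le1. \tag{2.2}
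$$

## 3. Model construction

Let $X_1,\dots,X_n$ be uniform on $\Omega$ and $Y_1,\dots,Y_n$ uniform on $\partial\Omega$, all independent. Put

$$
I\psi=\int_\Omega\psi,\quad I_n\psi=\frac{|\Omega|}n\sum_i\psi(X_i),\qquad J\psi=\int_{\partial\Omega}\psi,\quad J_n\psi=\frac{|\partial\Omega|}n\sum_i\psi(Y_i).
$$

For $n,\mathcal W\ge3$ and $\mathcal B\ge1$, define

$$
\sigma=\frac{\mathcal D^3\mathcal W^2\log^2n}{n},\qquad 
\delta=\Big(\frac{\log\mathcal W}{\mathcal W}\Big)^{2/d}+\mathcal B^{1-q/2}+\mathcal B\sqrt\sigma . \tag{3.1}
$$

The middle term is omitted when $q=\infty$. Comparing $\mathcal B$ with $\sigma^{-1/q}$ shows that

$$
\sigma^\theta\le\delta. \tag{3.2}
$$

The empirical loss is

$$
\widehat{\mathcal L}(v)=I_n\big[|\nabla v|^2+2\Phi(v)-2g_Kv\big]+\lambda J_n\big[(v-h)^2\big],\qquad g_K=\min\{g,K\}, \tag{3.3}
$$

where $K=\infty$ is allowed. If

$$
|f(t)|\le C(1+|t|)^{(d+2)/(d-2)}, \tag{3.4}
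$$

we take $\Phi=F$. Then (3.3) is the loss of [5] up to an additive constant, and (3.4) includes every $f$ admitted there. If (3.4) fails, we take the Moreau-type envelope

$$
\Phi(t)=\min_{s\in\mathbb R}\Big\{F(s)+\frac{\delta^2}{p'}\Big|\frac{t-s}{\delta^2}\Big|^{p'}\Big\}. \tag{3.5}
$$

Throughout, $\hat u\in\mathcal N$ is any measurable choice satisfying $\widehat{\mathcal L}(\hat u)\le\inf_{\mathcal N}\widehat{\mathcal L}+\tau$, for a tolerance $\tau\ge0$.

We compare $\hat u$ with a nonrandom $v_0\in\mathcal N$, and write $a=v_0-u$ and $e=\hat u-v_0$.

**Lemma 3.1.** *Suppose that $\delta\le1$ and*

$$
\|a\|_{H^1}\le C\delta,\qquad\|a\|_{L^{p'}}\le C\delta^2. \tag{3.6}
$$

*Then there is a nonrandom function $\rho\ge0$ with $I\rho\le C\delta^2$ such that, on $\Omega$,*
$$
\Phi(t)-\Phi(v_0)\ge f(u)(t-v_0)-\rho\qquad\text{for all }t\in\mathbb R .
$$

*Proof.* If $\Phi=F$, convexity allows $\rho=F(v_0)-F(u)-f(u)a$. With $s=(d+2)/(d-2)$,
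$$
\rho\le(f(v_0)-f(u))a\le C(1+|u|^s)|a|+C|a|^{2^*}.
$$
Since $p>2d/(d+2)$, we have $W^{2,p}\subset L^{ps}$. Thus (3.6) gives $I\rho\le C\delta^2$.

In case (3.5), convexity and Young's inequality give $\Phi(t)\ge F(u)+f(u)(t-u)-\delta^2|f(u)|^p$. Choosing $s=u$ in (3.5) gives $\Phi(v_0)\le F(u)+\delta^{2-2p'}|a|^{p'}$. We may therefore take $\rho=|f(u)a|+\delta^2|f(u)|^p+\delta^{2-2p'}|a|^{p'}$. □

**Lemma 3.2.** *Under the same hypotheses,*
$$
\|\nabla e\|_{L^2}^2+\mathcal E_{bd}\le\tau+\mathcal E_{app}+\mathcal E_{sta},
$$
*where*
$$
\begin{aligned}
\mathcal E_{app}&=2I_n\rho+2\|\nabla a\|_{L^2}\|\nabla e\|_{L^2},\\
\mathcal E_{sta}&=\big|(I_n-I)[|\nabla\hat u|^2-|\nabla v_0|^2]\big|+2\big|I_n[(f(u)-g_K)e]-I[e\Delta u]\big|,\\
\mathcal E_{bd}&=\lambda J_n[(\hat u-h)^2-(v_0-h)^2]+2J[e\,\partial_\nu u].
\end{aligned}
$$

*Proof.* Insert Lemma 3.1 into $\widehat{\mathcal L}(\hat u)-\widehat{\mathcal L}(v_0)\le\tau$. At the cost of $2I_n\rho+\mathcal E_{sta}$, the interior terms become
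$$
\|\nabla e\|^2_{L^2}+2I[\nabla a\cdot\nabla e]+2I[\nabla u\cdot\nabla e+e\Delta u].
$$
By Green's formula the last term equals $2J[e\,\partial_\nu u]$. □

## 4. Main results

### 4.1. Main theorem

**Theorem 4.1.** *Let Assumption 2.1 hold. Take $\lambda=\varepsilon$ for the Robin problem and $\lambda=\delta^{-2-1/\theta}$ for the Dirichlet problem. There are constants $\mathcal D_0=\mathcal D_0(d,p)$ and $C_0$ such that, if $\mathcal D\ge\mathcal D_0$, $\min\{\mathcal W,\mathcal B,n,1/\delta\}\ge C_0$ and $n^{1/p}\le K\le\infty$, then*

$$
\mathbb E\|\hat u-u\|_{H^1}\le C(\delta+\sqrt\tau).
$$

*Proof.* Take $v_0$ from Theorem 4.4 below. By Lemma 3.2 and Theorem 4.5, with probability at least $1-C/n$,
$$
c\|e\|_{H^1}^2\le\tau+2I_n\rho+(C\delta+\Xi)(\delta+\|e\|_{H^1}),
$$
where $\mathbb E\,\Xi\le C\delta$ and $\mathbb EI_n\rho\le C\delta^2$. On this event, $\|e\|_{H^1}\le C(\sqrt\tau+\sqrt{I_n\rho}+\delta+\Xi)$. The complement contributes at most $C\mathcal B/n\le C\delta$ to $\mathbb E\|e\|_{H^1}$. Finally, $\|a\|_{H^1}\le C\delta$. □

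**Corollary 4.1.** *Let $\eta_n=(n^{-1}\log^4n)^\gamma$. In Theorem 4.1, choose*
$$
\mathcal D=\mathcal D_0,\qquad\mathcal W\asymp\eta_n^{-d/2}\log n,\qquad C_0\le\mathcal B\asymp\eta_n^{-1/(q\theta)},\qquad K=\infty,\qquad\tau\le\eta_n^2 .
$$
*Then, for large $n$ and for both boundary conditions,*
$$
\mathbb E\|\hat u-u\|_{H^1}\le C\,(n^{-1}\log^4n)^{\gamma}.
$$

Indeed, $\delta\asymp\eta_n$, because

$$
1+\frac d2+\frac1{q\theta}=\frac1{2\gamma}. \tag{4.1}
$$

The next theorem shows that each term of $\delta$ is necessary.

**Theorem 4.2.** *Let $f=0$, $h=0$ and $\varepsilon\in(0,\infty]$. Let $\mathcal D,\mathcal W,n$ exceed a suitable constant, and let $\mathcal B\ge1$, $K\ge1$, $\lambda\ge\min\{1,\varepsilon\}$ and $\tau\le n^{-6}$. Then every choice of $\hat u$ satisfies*

$$
\sup_{\|g\|_{L^p}\le1}\mathbb E\|\hat u-u\|_{H^1}\ \ge\ \frac{c\min\{1,\delta\}}{(\mathcal D\log n)^{C}}\ \ge\ \frac{c\,n^{-\gamma}}{(\mathcal D\log n)^{C}}.
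$$

Thus, for depth at most polylogarithmic in $n$, no such choice of width, gradient bound, truncation level and penalty improves $\gamma$. The proof is in Section 5.

The obstruction comes from the quadrature, and it disappears if source values are reused. Put $p_0=\min\{p,2\}$ and $\theta_0=\min\{\theta,1/d\}$. Suppose $g$ is known only at $m$ independent uniform points $Z_i\in\Omega$. Let $k(z,\cdot)$ be the uniform probability density on $\Omega\cap B(z,m^{-1/d})$, and set

$$
\tilde g=\frac{|\Omega|}m\sum_{i=1}^mg^\flat(Z_i)\,k(Z_i,\cdot),\qquad g^\flat=g\,1_{\{|g|\le m^{1/p_0}\}}.
$$

**Theorem 4.3.** *Let Assumption 2.1 hold. Run the method of Corollary 4.1 with $(\tilde g,p_0)$ in place of $(g,p)$, using $n\asymp m^{1+d\theta_0}\log^4m$ nodes independent of the $Z_i$. For every $\alpha>0$ there is $C_\alpha$ such that, for large $m$,*
$$
\mathbb P\big(\|\hat u-u\|_{H^1}>C_\alpha m^{-\theta_0}\big)\le\alpha .
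$$
*Conversely, for $f=0$ and $h=0$, every estimator based on $(Z_i,g(Z_i))_{i\le m}$ has error at least $cm^{-\theta_0}$ with probability at least $1/4$, for some $g$ with $\|g\|_{L^p}\le1$.*

For $p\ge2$ this rate is $m^{-1/d}$. The order $m^{-\theta_0}$ is known from the randomized approximation of $L^p$ functions in negative Sobolev norms [11]. Theorem 4.1 transfers it to networks and to (2.1). The proof is in Appendix A.

### 4.2. Approximation error

**Theorem 4.4.** *Under the hypotheses of Theorem 4.1, some $v_0\in\mathcal N$ satisfies (3.6). In the Dirichlet case it can be chosen so that, in addition,*

$$
\sup_{\partial\Omega}|v_0-h|\le C\delta^{2+1/\theta}. \tag{4.2}
$$

Let $b$ be the cardinal quadratic B-spline supported on $[0,3]$. The B-splines of level $j$ are $b_{jk}(x)=\prod_ib(2^jx_i-k_i)$, $k\in\mathbb Z^d$. Let $Q_jU$ be the combination of the $b_{jk}$ whose coefficients are the means of $U$ over $2^{-j}(k+[1,2]^d)$. We use the following standard facts [6, 16].

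- The spline spaces are nested, and $\|\sum_kc_kb_{jk}\|_{L^r}\asymp2^{-jd/r}\|c\|_{\ell^r}$ for $1\le r\le\infty$. Each of the first two derivatives costs a factor of at most $C2^j$.
- The operator $Q_j$ is local and reproduces affine functions. It is bounded on $L^r$ and $W^{1,r}$ uniformly in $j$, and

$$
\|U-Q_jU\|_{L^p}+2^{-j}\|\nabla(U-Q_jU)\|_{L^p}\le C4^{-j}\|U\|_{W^{2,p}}. \tag{4.3}
$$

**Lemma 4.1.** *Let $U$ be supported in $G$ with $\|U\|_{W^{2,p}(\mathbb R^d)}\le C$, and let $0<\eta<1/2$. There is a combination $S$ of B-splines, using only levels with $2^j\le\eta^{-\max\{1,1/(d\theta)\}}$ and $O(\eta^{-d})$ terms per level, such that on $G$*
$$
\|S-U\|_{H^1}\le C\eta,\qquad\|S-U\|_{L^{p'}}\le C\eta^2,\qquad\|S\|_{W^{1,\infty}}\le C\eta^{-1/(q\theta)}.
$$

*Proof. Case $p\le2$.* Here $d\theta\le1$. Write $Q_jU-Q_{j-1}U=\sum_kc_{jk}b_{jk}$ for $j\ge0$, with $Q_{-1}=0$. Level $j$ has $O(2^{jd})$ nonzero coefficients, and (4.3) gives $\|c_j\|_{\ell^p}\le C2^{j(d/p-2)}$. Its norms in $H^1$, $L^{p'}$ and $W^{1,\infty}$ are therefore at most

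$$
C2^{-jd\theta},\qquad C2^{-2jd\theta},\qquad C2^{jd/q}, \tag{4.4}
$$

respectively. The same bounds hold for any subset of its terms.

Discard the levels with $2^j>\eta^{-1/(d\theta)}$. By (4.4), this costs $C\eta$ in $H^1$ and $C\eta^2$ in $L^{p'}$. On each remaining level keep the $N=\lceil C\eta^{-d}\rceil$ coefficients of largest modulus, with $C$ so large that the levels with $2^j\le1/\eta$ are kept entirely. Summing the third bound in (4.4) gives the $W^{1,\infty}$ estimate.

For $r\ge p$, the coefficients omitted on level $j$ have $\ell^r$ norm at most $N^{1/r-1/p}\|c_j\|_{\ell^p}$. Moreover, $N^{1/2-1/p}\le\eta^{1-d\theta}$ and $1/p'-1/p=2(1/2-1/p)$. The error on level $j$ is thus at most $C2^{-jd\theta}\eta^{1-d\theta}$ in $H^1$ and $C(2^{-jd\theta}\eta^{1-d\theta})^2$ in $L^{p'}$. Summing over $2^j>1/\eta$ finishes this case.

*Case $2<p<d$.* The Lipschitz truncation lemma [1] gives, for each $t>0$, a function $\tilde U$ with $\|\tilde U\|_{W^{1,\infty}}\le Ct$ such that $E=\{\tilde U\ne U\}$ has measure at most $Ct^{-q}\|U\|^q_{W^{1,q}}$. Take $t=\eta^{-1/(q\theta)}$, so that $|E|\le C\eta^{1/\theta}$. Since $1/p'-1/2^*=\theta$,
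$$
\|\tilde U-U\|_{H^1}\le C|E|^\theta+Ct|E|^{1/2}\le C\eta,\qquad
\|\tilde U-U\|_{L^{p'}}\le|E|^\theta\|\tilde U-U\|_{L^{2^*}}\le C\eta^2 .
$$
Let $j$ be maximal with $2^j\le1/\eta$, and let $S$ consist of the terms of $Q_j\tilde U$ that meet $G$. On $G$ we have $S-U=Q_j(\tilde U-U)+(Q_jU-U)$. The claims follow from the boundedness of $Q_j$, from (4.3), and from $p'<2<p$.

*Case $p>d$.* Now $U\in W^{1,\infty}$, and the preceding construction works with $\tilde U=U$. □

The next lemma, proved in Appendix A, stores $N$ arbitrarily placed B-splines in a network of width $O(\sqrt N)$.

**Lemma 4.2.** *Let $d\ge1$, $N\ge2$ and $1\le M\le N^A$. Any sum of at most $N$ functions $c_k\prod_ib(Mx_i-k_i)$, $k\in\mathbb Z^d$, agrees on $[0,1]^d$ with a $\mathrm{ReLU}^2$ network of depth $C(d,A)$ and width $C(d,A)\sqrt N$.*

*Proof of Theorem 4.4.* For small $\eta$ we construct a network satisfying (3.6), and (4.2) in the Dirichlet case, with $\eta$ in place of $\delta$. It will have depth at most $\mathcal D_0(d,p)$, width $O(\eta^{-d/2}\log(1/\eta))$ and $W^{1,\infty}$ norm $O(\eta^{-1/(q\theta)})$. By (3.1), it belongs to $\mathcal N$ when $\eta$ is a sufficiently large constant multiple of $\delta$ and $C_0$ is large.

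In the Robin case, extend $u$ to a function $U$ as in Lemma 4.1 and take $v_0=S$. Apply Lemma 4.2 to the $O(\log(1/\eta))$ levels in parallel.

In the Dirichlet case, let $w\in C^\infty(\mathbb R^d)$ extend $h$. Let $\Gamma$ be the normal reflection across $\partial\Omega$ in a thin tubular neighborhood. Since $u-w$ has zero trace, its odd extension under $\Gamma$ is in $W^{2,p}$. After a cutoff we obtain $U$ as in Lemma 4.1, with $U=u-w$ in $\Omega$ and $U\circ\Gamma=-U$ in a smaller tube.

Choose a smooth $\chi$, compactly supported in that tube, with $\chi=1$ on $\partial\Omega$. Modify $\Gamma$ away from $\operatorname{supp}\chi$ so that it becomes a smooth map from $\mathbb R^d$ into a compact subset of $G$. Put
$$
V=w+S-\tfrac12\chi\,(S+S\circ\Gamma).
$$
Then $V=h$ on $\partial\Omega$, and in $\Omega$
$$
V-u=(S-U)-\tfrac12\chi\,\big[(S-U)+(S-U)\circ\Gamma\big].
$$
Since $\Gamma$ is a diffeomorphism near $\operatorname{supp}\chi$, the three bounds of Lemma 4.1 hold on $\Omega$ with $(V,u)$ in place of $(S,U)$.

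Now replace $w$, $\chi$ and the components of $\Gamma$ by tensor-product splines of degree $2^l$ on a mesh of size $\asymp\eta^{1/2}$. The $C^1$ errors are $O(\eta^{2^{l-1}})$ [16]. These splines have $O(\eta^{-d/2})$ terms. Each term is a network of bounded size, because $\max\{t,0\}^{2^l}$ is an iterate of $\mathrm{ReLU}^2$.

For small $\eta$ the perturbed $\Gamma$ still maps $\bar\Omega$ into $G$. The inverse inequality gives $\|S\|_{W^{2,\infty}(G)}\le C\eta^{-A}$ with $A=A(d,p)$. So the replacement changes $V$ by $O(\eta^{2^{l-1}-A})$ in $W^{1,\infty}(\Omega)$. Fixing $l$ with $2^{l-1}\ge A+2+1/\theta$ gives the required network. □

### 4.3. Statistical error

Let $\pi(x,\cdot)$ be a polynomial of degree at most two on $\mathbb R^{1+d}$, whose coefficients are bounded, measurable, nonrandom functions of $x$. Put $\psi_v(x)=\pi(x,v(x),\nabla v(x))$. Let $P$ be the uniform law on $\Omega$ or on $\partial\Omega$, and let $P_n$ be the corresponding empirical law. The following lemma is proved in Appendix A.

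**Lemma 4.3.** *(i) The sets $\{\psi_v>t\}$, with $v\in\mathcal N$ and $t\in\mathbb R$, cut out at most $\exp(C\mathcal D^3\mathcal W^2\log(m\mathcal W))$ subsets of any $m$ points.*

*(ii) If $\sigma\le1$, then with probability at least $1-1/n$ the following hold for all $v\in\mathcal N$:*

$$
|(P_n-P)\psi_v|\le C\big(\sqrt\sigma\,\|\psi_v\|_{L^2(P)}+\sigma\sup|\psi_v|\big), \tag{4.5}
$$

$$
P\big(\psi_v>s^{-1}P_n\psi_v\big)\le Cs\qquad\text{if }\psi_v\ge0\text{ and }s\ge\sigma. \tag{4.6}
$$

**Theorem 4.5.** *Under the hypotheses of Theorem 4.1, let $v_0$ be given by Theorem 4.4. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le C\delta$ such that, with probability at least $1-C/n$,*

$$
\mathcal E_{sta}\le(C\delta+\Xi)(\delta+\|e\|_{H^1}), \tag{4.7}
$$

$$
\|\nabla e\|_{L^2}^2+\mathcal E_{bd}\ge c\|e\|^2_{H^1}-C\delta(\delta+\|e\|_{H^1}). \tag{4.8}
$$

*Proof.* We apply Lemma 4.3 to a bounded number of polynomials $\pi$ and work on the intersection of the resulting events.

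*The gradient term.* The function $|\nabla\hat u|^2-|\nabla v_0|^2$ is bounded in modulus by $2\mathcal B|\nabla e|$ and by $\mathcal B^2$. By (4.5), it contributes at most $C\delta(\delta+\|e\|_{H^1})$ to $\mathcal E_{sta}$.

*The source term.* Let $T=\sigma^{-1/p}\le K$ and $\xi=\Delta u\,1_{\{|\Delta u|\le T\}}$. Then
$$
f(u)-g_K=\xi+(\Delta u-\xi)+(g-g_K).
$$
We have $\|\xi\|_{L^d}\le C\sigma^{-1/q}$: for $p<d$ use $|\xi|^d\le T^{d-p}|\Delta u|^p$, and for $p>d$ use Hölder's inequality. By (3.2),
$$
\sqrt\sigma\,\|\xi e\|_{L^2}\le\sqrt\sigma\,\|\xi\|_{L^d}\|e\|_{L^{2^*}}\le C\delta\|e\|_{H^1}.
$$
Apply (4.5) to $\xi(v-v_0)$. The source term is then at most $C\delta\|e\|_{H^1}+C\Xi_0\|e\|_{L^\infty}$, where
$$
\Xi_0=\sigma T+(I_n+I)|\Delta u-\xi|+I_n|g-g_K|,\qquad \mathbb E\,\Xi_0\le\sigma T+CT^{1-p}\le C\sigma^{1-1/p}.
$$
Inequality (2.2) with $r=\sigma^{1/d}$ gives $\|e\|_{L^\infty}\le C\sigma^{1/d-1/2}(\delta+\|e\|_{H^1})$. So (4.7) holds with $\Xi=C\sigma^{1/d-1/2}\Xi_0$, and
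$$
\mathbb E\,\Xi\le C\sigma^{1/2+1/d-1/p}\le C\sigma^\theta\le C\delta.
$$

*The Robin boundary term.* On $\partial\Omega$ we have $|(\hat u-h)^2-(v_0-h)^2|\le C\mathcal B|e|\le C\mathcal B^2$. By (4.5) and the trace inequality, replacing $J_n$ by $J$ in $\mathcal E_{bd}$ costs at most $C\delta(\delta+\|e\|_{H^1})$. Since $\partial_\nu u=\varepsilon(h-u)$, the resulting expression equals $\varepsilon J[e^2+2ae]$. Now (3.6) and Friedrichs' inequality give (4.8).

*The Dirichlet boundary term.* Put $y=\hat u-h$, $H=(\lambda J_ny^2)^{1/2}$ and $s=\delta^{1/\theta}\ge\sigma$. Since $s^{-1}=\lambda\delta^2$, (4.6) shows that $|y|\le C\delta H$ outside a set $E\subset\partial\Omega$ of measure at most $Cs$.

Let $\zeta=1+|\partial_\nu u|$, $r_1=q(d-1)/d$ and $r_2=2(d-1)/(d-2)$. The Sobolev trace theorem and (4.2) give
$$
\|\zeta\|_{L^{r_1}(\partial\Omega)}\le C,\qquad\|y\|_{L^{r_2}(\partial\Omega)}\le C(\delta+\|e\|_{H^1}).
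$$
As $1-1/r_1-1/r_2=d\theta/(d-1)\ge\theta$, Hölder's inequality on $E$ and (4.2) yield

$$
J[\zeta|e|]\le J[\zeta|y|]+C\delta^2\le C\delta\,(H+\delta+\|e\|_{H^1}). \tag{4.9}
$$

By (4.2) we also have $\lambda J_n(v_0-h)^2\le C\delta^2$. Consequently,
$$
\mathcal E_{bd}\ge\tfrac12H^2-C\delta(\delta+\|e\|_{H^1}).
$$
Finally, insert (4.9) into the inequality $\|e\|_{H^1}\le C(\|\nabla e\|_{L^2}+J|e|)$. For small $\delta$ this gives $\|e\|_{H^1}^2\le C(\|\nabla e\|_{L^2}^2+H^2+\delta^2)$, and (4.8) follows. □

## 5. Examples of sharpness

We prove Theorem 4.2 with one example for each term of $\delta$. Put $\Lambda=\mathcal D^3\log^2n$. Fix a ball $B(x_0,2r_0)\subset\Omega$, and a function $\varphi\in C_c^\infty(G)$ with $\partial_1\varphi=1$ on a cube $Q\subset G$. Every $u\in C_c^\infty(\Omega)$ solves (2.1) with $f=0$, $h=0$ and $g=-\Delta u$, for every $\varepsilon$.

### 5.1. A concentrated source

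Let $p<d$. For small $c_1$ and $r$, the function

$$
u=c_1r^{2-d/p}\varphi\big((x-x_0)/r\big) \tag{5.1}
$$

is supported in $\Omega$ and satisfies $\|\Delta u\|_{L^p}\le1$. On a set of measure $|Q|r^d$ we have $\partial_1u=c_1r^{-d/q}$. Choose $r$ so that this value equals $2\mathcal B$. Since $\mathcal B\ge1$, this $r$ is small enough once $c_1$ is. Every $v\in\mathcal N$ then satisfies

$$
\|v-u\|_{H^1}\ge c\mathcal Br^{d/2}\ge c\mathcal B^{1-q/2}. \tag{5.2}
$$

### 5.2. An oscillating source

For a large integer $M$, consider the $m\asymp M^d$ cubes $(k+G)/M$ contained in $\Omega$. For $\omega\in\{\pm1\}^m$ put

$$
u_\omega=c_2M^{-2}\sum_k\omega_k\varphi(Mx-k), \tag{5.3}
$$

with $c_2$ so small that $\|\Delta u_\omega\|_{L^\infty}\le1$.

Suppose that each $u_\omega$ is within $c_3/M$ in $H^1$ of some $v_\omega\in\mathcal N$. For $y\in Q$, call $k$ *wrong* if $\omega_k\partial_1v_\omega((k+y)/M)\le0$. At such a point the gradient error is at least $c_2/M$. The number of wrong indices, averaged over $y$ and $\omega$, is therefore at most $M^d(c_3/c_2)^2/|Q|$. This is at most $m/16$ if $c_3$ is small.

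Hence, for some fixed $y$, at least half of all $\omega$ have at most $m/8$ wrong indices. The sets $\{\partial_1v>0\}$ then cut out at least
$$
2^{m-1}\Big/\sum_{i\le m/8}\binom mi\ \ge\ e^{cm}
$$
subsets of the points $(k+y)/M$. Lemma 4.3(i) forces $m\le C\mathcal D^3\mathcal W^2\log(\mathcal D\mathcal W)$.

If $\mathcal W\le n$, this fails when $M$ is a large multiple of $(\Lambda\mathcal W)^{2/d}$. So for some $\omega$,

$$
\inf_{v\in\mathcal N}\|v-u_\omega\|_{H^1}\ge c(\Lambda\mathcal W)^{-2/d}. \tag{5.4}
$$

### 5.3. A constant source

Take $g\equiv n^{-4}$, so that $\|u\|_{W^{1,\infty}}\le Cn^{-4}$. Put $\kappa=\min\{1,\mathcal W^2/n\}\ge1/n$, and let $N=\lfloor c_4\kappa n\rfloor\ge1$ with $c_4$ small.

*A competitor that is flat at every node.* Let $z(x)=(|x-x_0|^2-r_0^2)/(3r_0^2)$. Divide $[0,1]$ into $4n$ equal cells, and call a cell *free* if its interior contains no $z(X_i)$. There are at least $3n/N$ disjoint runs of $N$ consecutive cells. One of these runs therefore contains at least $2N/3$ free cells.

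Define $\Psi$ by requiring that $\Psi=0$ on $[1,\infty)$ and that $-\Psi'$ be the sum of the symmetric hat functions of height one on the free cells of this run. Then
$$
0\le\Psi\le1,\qquad|\Psi'|\le1,\qquad\Psi'(z(X_i))=0\ \text{ for all }i,\qquad\Psi\ge\frac N{12n}\ \text{ on }(-\infty,0].
$$

To realize $\Psi$, first apply a nondecreasing $C^1$ piecewise quadratic map, with boundedly many pieces, that is the identity on the run and takes values in the concentric interval three times as long. This does not change the value of $\Psi$. On that interval, $\Psi$ is a combination of $6N+2$ uniform quadratic B-splines. By Lemma 4.2 in dimension one, $v_*=c\mathcal B\,\Psi\circ z$ belongs to $\mathcal N$ if $c$ and $c_4$ are small.

The function $v_*$ is nonnegative, vanishes on $\partial\Omega$, and has zero gradient at every $X_i$. With probability at least $1-C/n$, a fixed fraction of the $X_i$ lies in $B(x_0,r_0)$. On that event,
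$$
\widehat{\mathcal L}(v_*)=-2n^{-4}I_nv_*\le-cn^{-4}\mathcal B\kappa .
$$
Since $\tau\le n^{-6}$, the same bound holds for $\widehat{\mathcal L}(\hat u)$ with a smaller $c$. It follows that

$$
I_n\hat u\ge c\mathcal B\kappa,\qquad I_n|\nabla\hat u|^2+J_n\hat u^2\le Cn^{-4}\mathcal B. \tag{5.5}
$$

*Consequences for $\hat u$.* Let $c_5$ be a small constant. Suppose first that $\kappa\ge c_5\Lambda^{-d-1}$. By (5.5), $\|\hat u-u\|_{L^\infty}\ge c\mathcal B\kappa$. Inequality (2.2), with $r$ a small multiple of $\kappa$, gives
$$
\|\hat u-u\|_{H^1}\ge c\mathcal B\kappa^{d/2}\ge c\Lambda^{-C}.
$$

Suppose instead that $\kappa<c_5\Lambda^{-d-1}$. Then $\sigma=\Lambda\kappa\le1$, so Lemma 4.3(ii) applies. Use (4.6) with $s=\sigma\ge1/n$, for $|\nabla v|^2$ on $\Omega$ and for $v^2$ on $\partial\Omega$. Together with (5.5) and the Cauchy–Schwarz inequality on the exceptional sets, it gives
$$
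I|\hat u|\le C\big(I|\nabla\hat u|+J|\hat u|\big)\le C\mathcal Bn^{-3/2}+C\sqrt\sigma\,\|\hat u\|_{H^1}.
$$
The first step is Friedrichs' inequality in $W^{1,1}$. Now apply (4.5) to $\psi_v=v$, and (2.2) with $r=\sigma^{1/d}$:
$$
c\mathcal B\kappa\le I_n\hat u\le C\mathcal B\big(n^{-3/2}+\sigma^{1+1/d}\big)+C\sqrt\sigma\,\|\hat u\|_{H^1}.
$$
Here $n^{-3/2}\le\kappa n^{-1/2}$ and $\sigma^{1+1/d}\le c_5^{1/d}\kappa$, so the first term on the right can be absorbed. We obtain
$$
\|\hat u\|_{H^1}\ge c\mathcal B\kappa/\sqrt\sigma=c\mathcal B\sqrt\sigma/\Lambda.
$$
This bound is at least $c/n$, so it dominates $\|u\|_{H^1}$.

In both cases, with probability at least $1-C/n$,

$$
\|\hat u-u\|_{H^1}\ge c\Lambda^{-C}\min\{1,\mathcal B\sqrt\sigma\}. \tag{5.6}
$$

*Proof of Theorem 4.2.* If $\mathcal W\le n$, the first inequality follows from (5.2), (5.4) and (5.6). If $\mathcal W>n$, it follows from (5.6) alone.

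For the second inequality, suppose that $\delta<n^{-\gamma}$. Then $\mathcal W>n^{d\gamma/2}$ and $\mathcal B\ge n^{\gamma/(q\theta)}$. By (4.1), $\mathcal B\sqrt\sigma>n^{-\gamma}$, which is a contradiction. □

## 6. Discussion

Theorems 4.1 and 4.2 identify what limits the DRM for an $L^p$ source. The gradient bound must grow to resolve the singularities of the solution. A network with about $\mathcal W^2$ parameters can then hide gradients of size $\mathcal B$ on a set of measure about $\mathcal W^2/n$. Balancing these effects against the approximation error gives $\gamma$. The nonlinearity and the Dirichlet penalty do not affect the exponent, and the source need not be truncated.

The powers of the logarithms in the two bounds do not match, and at $p=d$ our rate is $n^{-1/(d+2)+o(1)}$. The constants depend on the dimension. Optimization enters only through the tolerance $\tau$. In particular, the lower bound is a worst-case statement about nearly exact minimizers, and it does not exclude better rates from early stopping or further regularization.

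## Appendix A

*Proof of Lemma 4.2.* Discard the terms that vanish on $[0,1]^d$, and split the remaining indices into residue classes modulo $6$. It suffices to treat one class. After an affine change of variables, its sum is
$$
\sum_lc_l\prod_i\beta(t_i-l_i),\qquad\beta(t)=b(6t-3/2).
$$
The function $\beta$ is supported on $[1/4,3/4]$ and is symmetric about $1/2$. We may assume $t,l\in[0,L^s)^d$, where $L=\lceil\sqrt N\rceil$ and the integer $s$ depends only on $A$.

Let $\Pi$ be the $1$-periodic extension of $\beta$. It is even and vanishes within distance $1/4$ of $\mathbb Z$. With $c_l=0$ for absent indices, the sum equals $c_{\lfloor t\rfloor}\prod_i\Pi(t_i)$. We compute the two factors separately.

For an integer $\ell\ge1$, let
$$
T_\ell(t)=2\int_{-1/4}^{1/4}\operatorname{dist}(t+y,2\ell\mathbb Z)\,dy .
$$
This function maps $[0,L\ell]$ into $[0,\ell]$, and it is $C^1$ and piecewise quadratic with $O(L)$ pieces there. If $\operatorname{dist}(t,\ell\mathbb Z)\ge1/4$, then $T_\ell(t)\in\pm t+\mathbb Z$. Otherwise both $t$ and $T_\ell(t)$ lie within $1/4$ of $\mathbb Z$. Hence $\Pi\circ T_\ell=\Pi$, and on $[0,L^s]$
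$$
\Pi=\beta\circ T_1\circ T_L\circ\dots\circ T_{L^{s-1}}.
$$

The factor $c_{\lfloor t\rfloor}$ needs to be correct only where $\prod_i\Pi(t_i)\neq0$. So assume that every $t_i$ has fractional part in $(1/4,3/4)$. Let $H$ be a $C^1$ piecewise quadratic step, equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[1/4,\infty)$. For such a number $t<L\ell$,
$$
\lfloor t/\ell\rfloor=\sum_{j=1}^{L-1}H(t-j\ell).
$$
Extracting and subtracting the base-$L$ digits in $s$ rounds therefore gives each $\lfloor t_i\rfloor$. We thus obtain the integer key $\iota=\sum_iL^{s(i-1)}\lfloor t_i\rfloor$, which determines $\lfloor t\rfloor$.

List the keys of the indices that occur in increasing order, row by row, in an $L\times L$ array $(\iota_{\mu\nu})$, and let $c_{\mu\nu}$ be their coefficients. Pad the array with larger keys and zero coefficients. Put
$$
y_\mu=H(\iota-\iota_{\mu1}+\tfrac12)-H(\iota-\iota_{\mu L}-\tfrac12),\qquad H_0(t)=H(t+\tfrac12)-H(t-\tfrac12).
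$$
Then $y_\mu$ is the indicator of $\iota_{\mu1}\le\iota\le\iota_{\mu L}$, and $H_0$ is the indicator of $0$ on the integers. Hence
$$
c_{\lfloor t\rfloor}=\sum_{\nu=1}^L\Big(\sum_\mu c_{\mu\nu}y_\mu\Big)\,H_0\Big(\iota-\sum_\mu\iota_{\mu\nu}y_\mu\Big).
$$
The inner sums are linear maps between layers of width $O(L)$. Every step has bounded depth and width $O(L)$, and a final product completes the network. □

*Proof of Lemma 4.3.* (i) We follow the partition argument of [2]. Warren's theorem [20] implies that $k$ polynomials of degree at most $D$ in $V$ variables realize at most $(CkD)^V$ sign vectors.

Fix one of the at most $\mathcal D$ possible depths. Including $t$, there are $V\le C\mathcal D\mathcal W^2$ parameters. Refine the parameter space layer by layer, according to the signs of the at most $m\mathcal W$ preactivations at the $m$ points. On each current cell, the preactivations of the next layer are polynomials of degree at most $2^{\mathcal D}$ in the parameters. On each final cell the same holds for $v$ and $\nabla v$ at the given points, so $\psi_v-t$ has degree at most $2^{\mathcal D+1}$. The number of subsets is therefore at most $\mathcal D\,(Cm\mathcal W2^{\mathcal D})^{V\mathcal D}$.

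(ii) We use the relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1]. For a class of sets with growth function $\mathcal G$, they imply that with probability at least $1-1/n$ every set $E$ in the class satisfies
$$
|P_nE-PE|\le C\big(\sqrt{s_0PE}+s_0\big),\qquad s_0=\frac{\log\mathcal G(2n)+\log(8n)}n .
$$
Apply this to the sets $\{\pm\psi_v>t\}$. Since $\sigma\le1$ implies $\mathcal W\le n$, part (i) gives $s_0\le C\sigma/\log n$. In particular $PE\le2P_nE+C\sigma$, and Markov's inequality for $P_n$ proves (4.6).

For (4.5), let $\bar\psi=\sup|\psi_v|$ and integrate the displayed bound over $0<t<\bar\psi$. Splitting the integral at $\bar\psi/n$ and using the Cauchy–Schwarz inequality gives
$$
\int_0^{\bar\psi}\sqrt{P(|\psi_v|>t)}\,dt\le\frac{\bar\psi}n+\sqrt{\log n}\,\|\psi_v\|_{L^2(P)}.
$$
Since $1/n\le\sigma\le1$, this proves (4.5). □

*Proof of Theorem 4.3.* For the upper bound we may assume $p=p_0$, so that $\theta=\theta_0$. The truncation gives
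$$
\|g^\flat\|_{L^2}\le Cm^{1/p-1/2},\qquad\|g-g^\flat\|_{(H^1)^*}\le C\|g-g^\flat\|_{L^{2d/(d+2)}}\le Cm^{-\theta}.
$$
For $\phi\in H^1$, the local average $z\mapsto\int k(z,x)\phi(x)\,dx$ differs from $\phi$ by at most $Cm^{-1/d}\|\phi\|_{H^1}$ in $L^2$. By duality, $\|\mathbb E\tilde g-g^\flat\|_{(H^1)^*}\le Cm^{-\theta}$. Independence in the Hilbert space $(H^1)^*$ gives
$$
\mathbb E\|\tilde g-\mathbb E\tilde g\|^2_{(H^1)^*}\le\frac Cm\|g^\flat\|_{L^2}^2\,\sup_z\|k(z,\cdot)\|^2_{L^{2d/(d+2)}}\le Cm^{-1}m^{2/p-1}m^{1-2/d}=Cm^{-2\theta}.
$$
By Proposition 2.1, the solution $\tilde u$ with source $\tilde g$ satisfies $\mathbb E\|\tilde u-u\|_{H^1}\le Cm^{-\theta}$.

Young's convolution inequality gives $\|\mathbb E\tilde g\|_{L^p}\le C$. For independent centered variables and $1\le p\le2$, one has $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ [19]. Hence
$$
\mathbb E\|\tilde g-\mathbb E\tilde g\|_{L^p}^p\le Cm^{1-p}\|g\|_{L^p}^p\sup_z\|k(z,\cdot)\|_{L^p}^p\le C .
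$$
Thus $\|\tilde g\|_{L^p}\le R_\alpha$ with probability at least $1-\alpha/2$. Conditionally on such a $\tilde g$, Theorem 4.1 applies with $R=R_\alpha$ once $m$ is large, because $\mathcal D_0$ does not depend on $R$ and $\mathcal W,\mathcal B\to\infty$. Since $\gamma(1+d\theta)=\theta$, the conditional mean of $\|\hat u-\tilde u\|_{H^1}$ is at most $C_\alpha m^{-\theta}$. Markov's inequality completes the upper bound.

For the converse with $p\le2$, take $u$ from (5.1) with $r=cm^{-1/d}$. With probability at least $1/2$, no $Z_i$ meets its support. The data for $u$ and $-u$ then coincide, while $\|u\|_{H^1}\ge cr^{d\theta}\ge cm^{-\theta}$. So for one of the two signs, the error is at least $cm^{-\theta}$ with probability at least $1/4$.

For $p>2$, take (5.3) with uniformly random signs, $M\asymp m^{1/d}$, and at least $2m$ cubes. Flipping the signs on all cubes that contain no $Z_i$ preserves both the data and the law of $\omega$. It also moves $u_\omega$ by at least $c/M$ in $H^1$. The error is therefore at least $cm^{-1/d}$ with probability at least $1/2$ on average over $\omega$, and hence for some $\omega$. □
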